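\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{Entropy maximization and integer occupation numbers: counting the states of an ideal Bose gas under a Weyl law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vall\'ee and Z\u{a}linescu used series of convex functions to solve entropy problems with countably many levels, after replacing the integer occupation numbers by real ones. We count the integer solutions of the constraints, that is, the states of an ideal Bose gas. For real levels which start at $0$ and obey a Weyl law, we find an asymptotic equivalent of the number of states with $N$ particles and energy at most $E$. It holds whenever $N,E\to\infty$, with no relation between them, and so it passes through the condensation transition. It involves the conjugate of the sum of a series of convex functions, the Hessian of that sum, and an explicit non-Gaussian factor. For integer levels satisfying two arithmetic conditions, in particular for the cubical box, the energy may be prescribed exactly. We apply the results to occupation numbers in the microcanonical ensemble.
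\end{abstract}

\textbf{Key words:} Series of convex functions, conjugate, maximum entropy, integer points, local limit theorem, Bose--Einstein condensation.

\section{Introduction}

The occupation numbers of an ideal gas with energy levels $0=\eps_0\le\eps_1\le\cdots$ are nonnegative integers $n_j$ such that
\begin{equation}\label{con}
\sum_{j\ge0}n_j=N,\qquad\sum_{j\ge0}\eps_jn_j=E.
\end{equation}
Books on statistical physics (see e.g.\ \cite{PB}) let the $n_j$ vary in $\R_+$ and maximize an entropy by Lagrange multipliers. They then read the maximal value $S$ as the logarithm of the number of states, and the maximizer as the sequence of mean occupation numbers. Vall\'ee and Z\u{a}linescu \cite{VZ} justified the maximization by means of the conjugate of a countable sum of convex functions, and worked it out for the Maxwell--Boltzmann entropy in a cubical box. The Bose--Einstein and Fermi--Dirac entropies are considered in \cite{Z}. The way back from the real problem to the integers is not addressed in \cite{VZ}. We carry it out for Bose--Einstein statistics, in which every integer solution of (\ref{con}) is counted once.

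Assume that the number of levels up to $L$ is equivalent to $\kappa L^\alpha$ with $\kappa,\alpha>0$. Our main result, Theorem \ref{main}, says that the number of states with $N$ particles and energy at most $E$ is
\begin{equation}\label{intro}
(1+o(1))\,\frac{\Theta\,e^{S}}{2\pi\beta\sqrt D}\qquad\text{as }\min(N,E)\to\infty .
\end{equation}
Here $\beta$ is the multiplier of the energy, $D$ is the Hessian determinant of the dual function, and $\Theta$ is explicit. For integer levels satisfying two arithmetic conditions, which hold for the box, multiplying (\ref{intro}) by $\beta$ gives the number of solutions of (\ref{con}) for integer $E$. A single formula thus covers the dilute gas, the thermodynamic limit, the critical window and the condensed phase. The usual Gaussian approximation corresponds to $\Theta=1$. When $\alpha>1$ and the lowest level is simple, $\Theta$ tends to $1$ below the critical particle number and to $\sqrt{2\pi}/e$ above it. We do not estimate the rate of convergence.

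Counting states through independent geometric variables and a local limit theorem goes back to Khinchin \cite{Kh}; see also Fristedt \cite{Fr} and Vershik \cite{Ve}. The maximum entropy form of the method, with the Gaussian factor, is due to Barvinok and Hartigan \cite{BH}, and is applied to partitions in \cite{MMP}. For $\eps_j=j$, uniform asymptotics in $N$ were found by Szekeres \cite{Sz}; Romik \cite{Ro} gave a probabilistic proof for $N$ of order $\sqrt E$. For general levels, the results known to us cover parts of the range and need more than a Weyl law. Haselgrove and Temperley \cite{HT} and Mutafchiev \cite{Mu} study partitions whose number of parts is near its typical value, and Stark \cite{St} treats a dilute range. The last two papers assume integer levels and analytic conditions of Meinardus type.

In the canonical ensemble, where the energy is not constrained, the factor $\sqrt{2\pi}/e$ was noticed by Holthaus and Kalinowski \cite{HK}. Chatterjee and Diaconis \cite{CD} found the canonical fluctuations of the condensate under a Weyl law; see \cite{DL} for large deviations. We obtain the microcanonical fluctuations under a Weyl law and for a simple lowest level, including the reduced variance predicted in \cite{Na,HKK}.

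The paper is arranged as follows. In Section 2 we recall the solution of the real problem and state the main theorem. In Section 3 we prove it, comparing the geometric variables with exponential ones instead of Gaussian ones. Section 4 deals with the occupation numbers of a random state. In Section 5 we compute $\Theta$ and return to the cubical box.

\section{The conjugate of the series and the number of states}

Throughout the paper $0=\eps_0\le\eps_1\le\cdots$ are real numbers and, for some $\kappa,\alpha>0$,
\begin{equation}\tag{W}
\#\{j\mid\eps_j\le L\}\sim\kappa L^\alpha\qquad(L\to\infty).
\end{equation}
After subtraction of the lowest eigenvalue, this holds for the Dirichlet Laplacian of a bounded domain of $\R^d$ ($\alpha=d/2$) and for every harmonic trap in $\R^d$ ($\alpha=d$). We say that (A) holds if the $\eps_j$ are integers and
\begin{itemize}
\item[(A1)] for every integer $\nu\ge2$ there are two residue classes modulo $\nu$, each containing at least $c_\nu L^\alpha$ of the levels $\eps_j\le L$ for all large $L$, where $c_\nu>0$;
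\item[(A2)] for some $\ell\ge1$, the number $R(n)$ of tuples $(j_1,\ldots,j_\ell)$ with $\eps_{j_1}+\cdots+\eps_{j_\ell}=n$ is $O(n^{\ell\alpha-1})$ as $n\to\infty$.
\end{itemize}
Let $\Omega(N,E)$ be the number of solutions of (\ref{con}) in nonnegative integers. Let $\Omega_\le(N,E)$ be the corresponding number when the second equality is replaced by $\sum\eps_jn_j\le E$. Asymptotic statements refer to arbitrary sequences of parameters with the stated properties, and estimates are meant to hold eventually. The letters $c,C$ denote positive constants which may change from line to line.

Set $t_j:=\beta\eps_j$ for $\beta>0$. By (W) and summation by parts,
\begin{equation}\label{weyl}
\beta^\alpha\sum_jg(t_j)\to\kappa\alpha\int_0^\infty g(t)t^{\alpha-1}dt\qquad(\beta\to0)
\end{equation}
for every bounded piecewise continuous $g$ on $\R_+$ with $g(t)=O(e^{-t/4})$.

Let $\omega(t):=-\ln(1-e^t)$ for $t<0$ and $\omega(t):=\infty$ otherwise. Its conjugate is $\omega^*(u)=u\ln u-(1+u)\ln(1+u)$ on $\operatorname{dom}\omega^*=\R_+$. Consider the sum of the series of convex functions
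\[
f(x,y):=\sum_{j\ge0}\omega(x+\eps_jy).
\]
It is nonnegative and lower semicontinuous, with domain $(-\infty,0)^2$. On this domain it may be differentiated term by term, and its Hessian is positive definite.

\begin{proposition}\label{real}
For $N,E>0$ there is a unique pair $\gamma,\beta>0$ such that the numbers $m_j:=(e^{\gamma+\beta\eps_j}-1)^{-1}$ satisfy $\sum m_j=N$ and $\sum\eps_jm_j=E$. Moreover,
\begin{align*}
S&:=-f^*(N,E)=\gamma N+\beta E+f(-\gamma,-\beta)\\
&\phantom{:}=\max\Big\{-\sum\omega^*(u_j)\ \Big|\ u_j\ge0,\ \sum u_j=N,\ \sum\eps_ju_j=E\Big\},
\end{align*}
with attainment at $(m_j)$. If $N,E\to\infty$, then $\beta\to0$ and $M:=e^{-\gamma}\beta^{-\alpha}\to\infty$.
\end{proposition}

Proof. The function $(\gamma,\beta)\mapsto\gamma N+\beta E+f(-\gamma,-\beta)$ is strictly convex, with compact sublevel sets and open domain. So it has exactly one critical point, its minimizer. The formula for the maximum is a case of \cite[Prop.\ 15 (v)]{VZ}. Since $E\le\sum_{\eps_j>0}\eps_j/(e^{\beta\eps_j}-1)$, we have $\beta\to0$ when $E\to\infty$. If $\gamma\le1$ then $M\ge\beta^{-\alpha}/e$. If $\gamma>1$ then $N\le Ce^{-\gamma}\sum e^{-t_j}\le CM$. Hence $M\to\infty$. \fin

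Put
\begin{gather*}
s_j^2:=m_j(1+m_j),\qquad V_0:=\sum s_j^2,\qquad V_1:=\sum s_j^2t_j,\qquad V_2:=\sum s_j^2t_j^2,\\
\rho:=V_1/V_2,\qquad w:=V_0-V_1^2/V_2=\sum s_j^2(1-\rho t_j)^2=\min_{b\in\R}\sum s_j^2(1-bt_j)^2 .
\end{gather*}
The sequence $(s_j)$ is nonincreasing, and $D:=\det\nabla^2f(-\gamma,-\beta)=wV_2/\beta^2$. The sequences
\[
\lambda_j:=s_j(1-\rho t_j)/\sqrt w,\qquad\mu_j:=s_jt_j/\sqrt{V_2}
\]
are orthonormal in $\ell^2$.

Let $\xi_0,\xi_1,\ldots$ be independent exponential variables of mean $1$. For any unit vector $\lambda\in\ell^2$, the variable $\sum\lambda_j(\xi_j-1)$ has mean $0$, variance $1$ and a log-concave density $p_\lambda$, which is continuous at $0$. Its characteristic function is
\[
\varphi_\lambda(A)=\exp\sum_j\Lambda(A\lambda_j),\qquad\Lambda(\theta):=-i\theta-\ln(1-i\theta).
\]
Note that $\Lambda(0)=\Lambda'(0)=0$, $\Lambda''(\theta)=-(1-i\theta)^{-2}$ and $|\Lambda'''|\le2$. Every log-concave density with mean $0$ and variance $1$ takes at $0$ a value in $[1/8,1]$ (see \cite[Lemma 5.5]{LV}). Therefore the factor
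\[
\Theta:=\sqrt{2\pi}\,p_\lambda(0)
\]
lies between two positive absolute constants.

\begin{theorem}\label{main}
Assume \emph{(W)}, and let $N,E\to\infty$ in an arbitrary way, with $N$ an integer.

\emph{(i)} One has
\[
\Omega_\le(N,E)\sim\frac{\Theta\,e^{S}}{2\pi\beta\sqrt D}.
\]

\emph{(ii)} If, moreover, \emph{(A)} holds and $E$ is an integer, then
\[
\Omega(N,E)\sim\frac{\Theta\,e^{S}}{2\pi\sqrt D}.
\]
\end{theorem}

The proof is given in the next section. We shall need the following facts on $p_\lambda$.

\begin{lemma}\label{expo}
Let $\lambda$ vary in the unit sphere of $\ell^2$.

\emph{(i)} If $\sup_j|\lambda_j|\le1-c$, then $|\varphi_\lambda(A)|\le C/(1+A^2)$.

\emph{(ii)} If $\sup_j|\lambda_j|\to0$, then $\varphi_\lambda(A)\to e^{-A^2/2}$ and $p_\lambda(0)\to1/\sqrt{2\pi}$.

\emph{(iii)} If $\lambda_0\to1$, then $p_\lambda(0)\to1/e$.
\end{lemma}

Proof. For a summable sequence of numbers $x_j\ge0$ with sum $x$, expanding the product gives
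\begin{equation}\label{prod}
\prod(1+x_j)\ge1+x+\tfrac12x\big(x-\sup_jx_j\big).
\end{equation}
Since $|\varphi_\lambda(A)|^{-2}=\prod(1+A^2\lambda_j^2)$, we get (i). Assertion (ii) follows from $\Lambda(\theta)=-\theta^2/2+O(|\theta|^3)$, from (i) and from Fourier inversion. In (iii), the variable $U:=\sum_{j\ge1}\lambda_j(\xi_j-1)$ tends to $0$ in $L^2$, and $p_\lambda(0)=\lambda_0^{-1}\Ex[e^{-1+U/\lambda_0};U\le\lambda_0]$. \fin

\section{Series of geometric variables}

In this section $(\gamma,\beta)$ runs through any sequence with $\gamma>0$, $\beta\to0$ and $M\to\infty$. Put $z:=e^{-\gamma}$ and $q_j:=ze^{-t_j}$. Let $Z_j$ be independent variables with $\Pb(Z_j=n)=(1-q_j)q_j^n$ for $n\ge0$; thus $Z_j$ has mean $m_j$ and variance $s_j^2$. Set
\begin{gather*}
X:=\sum Z_j,\qquad Y:=\sum\eps_jZ_j,\qquad\hX:=X-\Ex X,\qquad\hY:=\beta(Y-\Ex Y),\\
\chi(a,b):=\Ex\,e^{ia\hX+ib\hY}.
\end{gather*}
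The proofs of Lemmas \ref{var}--\ref{minor} and of Proposition \ref{mixed} do not use that the lowest level is $0$. So these results also hold when the index $j=0$ is deleted; in that case $\gamma=0$ is allowed if $\eps_1>0$. We mark the resulting quantities by a prime. The deletion changes none of $Y$, $V_2$ and $M$.

\begin{lemma}\label{var}
One has $V_2\asymp M$, $w\asymp V_0\ge cM$ and $\sup_j\mu_j=O(M^{-1/2})$. Moreover,
\begin{equation}\label{shear}
\lambda_j=s_j/\sqrt w-r\mu_j,\qquad\text{where }r:=\rho\sqrt{V_2/w}=O(1).
\end{equation}
If $V_0/M\to\infty$, then $r\to0$ and $w\sim V_0$.
\end{lemma}

Proof. From $s_j^2=q_j(1-q_j)^{-2}$ and $z\le1$ we get, for each $\eta>0$,
\begin{equation}\label{sj}
s_j^2\ge q_j,\qquad s_j^2t_j^2\le z\min(1,Ce^{-t_j/2}),\qquad s_j^2\le C_\eta q_j\ \text{ if }t_j\ge\eta.
\end{equation}
With (\ref{weyl}), this gives $V_2\asymp M$, $V_0\ge cM$, the bound for $\mu_j$, and
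\begin{equation}\label{low}
\sum_{t_j\le\eta}s_j^2t_j^2\le2\kappa\eta^\alpha M.
\end{equation}
The quadratic form $\int_1^2(a+bt)^2t^{\alpha-1}dt$ is positive definite. So (\ref{weyl}) also gives
\begin{equation}\label{form}
z\sum_{1\le t_j\le2}(a+bt_j)^2\ge cM(a^2+b^2)\qquad\forall a,b\in\R.
\end{equation}
Taking $(a,b)=(1,-\rho)$ we obtain $w\ge cM\rho^2$, whence $r=O(1)$. Since $V_0=w(1+r^2)$, we have $w\asymp V_0$. Finally, splitting the sum at $t_j=\eta$ yields $V_1\le(2\kappa\eta^\alpha MV_0)^{1/2}+C_\eta M$. As $r=V_1/\sqrt{wV_2}$ and $\eta$ is arbitrary, the last assertion follows. \fin

\begin{lemma}\label{central}
Uniformly for $(A,B)$ in a bounded set,
\[
\chi\Big(\frac A{\sqrt w},\frac{B-rA}{\sqrt{V_2}}\Big)=\varphi_\lambda(A)e^{-B^2/2}+O(M^{-1/2}).
\]
\end{lemma}

Proof. Let $K_j$ be the continuous logarithm of the characteristic function of $(Z_j-m_j)/s_j$, so that $K_j(0)=K_j'(0)=0$. By (\ref{shear}), the left-hand side is $\exp\sum K_j(\theta_j)$ with $\theta_j:=A\lambda_j+B\mu_j$. Since $2s_j\sinh((\gamma+t_j)/2)=1$, we have, with $h:=\theta/(2s_j)$,
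\[
K_j''(\theta)=-\Big[2s_j\sinh\Big(\frac{\gamma+t_j}2-ih\Big)\Big]^{-2}=-\Big[\cos h-i\sqrt{1+4s_j^2}\,\sin h\Big]^{-2}.
\]
The last bracket and $1-i\theta$ both have modulus at least $1$. Their distance is at most
\[
|\cos h-1|+|\sin h|+2s_j|\sin h-h|\le(1+|\theta|)|\theta|/s_j,
\]
and $|K_j''-\Lambda''|$ is at most twice this distance. Integrating twice, we get
\[
|K_j(\theta)-\Lambda(\theta)|\le(1+|\theta|)|\theta|^3/s_j\qquad\forall\theta\in\R.
\]
By Lemma \ref{var}, $|\theta_j|\le Cs_j(1+t_j)/\sqrt M$. Also $\sum\theta_j^2=A^2+B^2$, and $\sum_{t_j\ge1}\theta_j^2t_j=O(1)$ by (\ref{sj}) and (\ref{weyl}). Hence
\[
\sum|K_j(\theta_j)-\Lambda(\theta_j)|\le CM^{-1/2}\sum\theta_j^2(1+t_j)=O(M^{-1/2}).
\]
Because $|\Lambda'''|\le2$, one has $\Lambda(x+y)=\Lambda(x)-xy-y^2/2+O\big(|y|(x^2+y^2)\big)$. Take $x=A\lambda_j$, $y=B\mu_j$ and sum over $j$. Since $\lambda,\mu$ are orthonormal and $\sup\mu_j=O(M^{-1/2})$, we obtain $\sum\Lambda(\theta_j)=\sum\Lambda(A\lambda_j)-B^2/2+O(M^{-1/2})$. \fin

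The next estimate separates the two frequencies. This is needed because $V_0$ can be arbitrarily large compared with $M$.

\begin{lemma}\label{major}
For every $K>0$ there is $c>0$ such that
\[
|\chi(a,b)|\le e^{-cMb^2}\prod_j(1+cs_j^2a^2)^{-1/2}\qquad(|a|\le\pi,\ |b|\le K).
\]
\end{lemma}

Proof. We have $|\chi(a,b)|^{-2}=\prod(1+x_j)$ with $x_j:=4s_j^2\sin^2((a+bt_j)/2)$. We claim that on the given rectangle
\[
z\sum_{1\le t_j\le2}\sin^2\frac{a+bt_j}2\ge cM(a^2+b^2).
\]
For $|a|+2|b|\le\pi$ this follows from (\ref{form}). On the compact set where $|a|+2|b|\ge\pi$, the left-hand side divided by $M$ converges uniformly, by (\ref{weyl}) and equicontinuity, to $\kappa\alpha\int_1^2\sin^2((a+bt)/2)t^{\alpha-1}dt$. This limit is continuous and positive there, which proves the claim. The $x_j$ with $1\le t_j\le2$ are bounded. So, for some $c_1>0$,
\begin{equation}\label{therm}
\prod_{1\le t_j\le2}(1+x_j)\ge e^{2c_1M(a^2+b^2)}.
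\end{equation}

Choose $\eta\in(0,1)$ with $2\kappa\eta^\alpha\le c_1$. From $\sin^2(a/2)\le2\sin^2((a+bt_j)/2)+b^2t_j^2/2$ we get $x_j+s_j^2t_j^2b^2\ge2s_j^2a^2/\pi^2$. Therefore, by (\ref{low}),
\begin{equation}\label{lowp}
\prod_{t_j\le\eta}(1+x_j)\ge e^{-c_1Mb^2}\prod_{t_j\le\eta}(1+2s_j^2a^2/\pi^2).
\end{equation}
Finally $\sum_{t_j>\eta}s_j^2\le CM$, so $e^{2c_1Ma^2}\ge\prod_{t_j>\eta}(1+cs_j^2a^2)$ if $c$ is small. It remains to multiply (\ref{therm}) by (\ref{lowp}). \fin

Let $T$ be the random variable obtained by choosing $j$ with probability proportional to $e^{-t_j}$ and setting $T:=t_j$. Put $\vartheta(b):=|\Ex e^{ibT}|$.

\begin{lemma}\label{minor}
Assume \emph{(A)}. Then $\int_{|b|\le\pi/\beta}\vartheta(b)^{2\ell}db=O(1)$, and
\[
\vartheta(b)\le1-c,\qquad|\chi(a,b)|\le e^{-cM}\qquad(a\in\R,\ 1\le|b|\le\pi/\beta).
\]
\end{lemma}

Proof. By Parseval's identity the integral equals
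\[
\frac{2\pi}\beta\Big(\sum_je^{-t_j}\Big)^{-2\ell}\sum_nR(n)^2e^{-2\beta n}.
\]
This is bounded by (A2) and (\ref{weyl}); note that (A2) forces $\ell\alpha\ge1$.

Let $\widetilde T$ be an independent copy of $T$. The function
\[
d(b):=(1-\vartheta(b)^2)^{1/2}=2^{-1/2}\big\|1-e^{ib(T-\widetilde T)}\big\|_{L^2}
\]
is even, subadditive and has period $2\pi/\beta$. By (\ref{weyl}), $d(b)\le C|b|$, and $\vartheta(b)^2\to(1+b^2)^{-\alpha}$ locally uniformly. Suppose that, along a subsequence, there are points $b$ with $1\le|b|\le\pi/\beta$ and $d(b)\to0$.

By the integral bound, the subset $\{d\le1/2\}$ of the circle $\R/(2\pi/\beta)\Z$ has bounded measure. For each fixed $K$ it eventually contains arcs centered at $b,2b,\ldots,Kb$, of a fixed length independent of $K$. For $K$ large, two of these arcs meet. Hence $nb=2\pi k/\beta+b_0$, where the integers $n\ge1$ and $k$ and the real number $b_0$ are bounded. We may assume that $n$ and $k$ are constant.

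Since $d(b_0)=d(nb)\to0$, we have $b_0\to0$. It follows that $d(2\pi k/(n\beta))\le d(b)+d(b_0/n)\to0$. It also follows that $k/n\notin\Z$, because $1\le|b|\le\pi/\beta$. Let $\nu\ge2$ be the reduced denominator of $k/n$. Then
\[
d(2\pi k/(n\beta))^2\ge(1-\cos(2\pi/\nu))\,\Pb\big(T/\beta\not\equiv\widetilde T/\beta\!\!\pmod\nu\big),
\]
and the right-hand side stays away from $0$ by (A1). This contradiction proves the bound for $\vartheta$. Lastly,
\begin{equation}\label{levy}
\Ex e^{i\theta Z_j}=\exp\sum_{n\ge1}\frac{q_j^n}n(e^{in\theta}-1).
\end{equation}
Keeping the terms with $n=1$, we get $\ln|\chi(a,b)|\le-(1-\vartheta(b))\sum q_j\le-cM$. \fin

We treat the two parts of Theorem \ref{main} together, by means of a weight $H$ and a shift $v$.
\begin{itemize}
\item In \emph{case} $(\le)$, $H(y):=e^y$ for $y\le0$, $H(y):=0$ for $y>0$, and $v\in\R$.
\item In \emph{case} $(=)$, we assume (A) and $\Ex Y\in\Z$. Here $H(0):=1/\beta$, $H(y):=0$ for $y\ne0$, and $v\in\beta\Z$.
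\end{itemize}
We shall use functions of the form
\begin{equation}\label{test}
h(y)=\int_\R g(b)e^{iby}db.
\end{equation}
In case $(=)$, $H$ coincides on $\beta\Z$ with the function $h$ given by $g=(2\pi)^{-1}\mathbf 1_{[-\pi/\beta,\pi/\beta]}$. In case $(\le)$, we use the one-sided approximations of the truncated exponential from \cite{GV}. They provide integrable functions $h_-\le H\le h_+$ of the form (\ref{test}), with $g_\pm$ continuous and compactly supported, and with $\int(h_+-h_-)$ as small as we please. Then $2\pi g_\pm(0)=\int h_\pm$ is close to $\int H=1$.

\begin{proposition}\label{mixed}
In case $(=)$ assume that $M\ge\beta^{-\alpha/4}$. In both cases $\Ex H(\hY+v)=O(M^{-1/2})$ uniformly in $v$. If $v=o(\sqrt M)$, then, uniformly for bounded $A$,
\[
\sqrt{2\pi V_2}\ \Ex\big[e^{iA\hX/\sqrt w}H(\hY+v)\big]=\varphi_\lambda(A)+o(1).
\]
\end{proposition}

Proof. For each of the functions $h$ just described,
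\[
\Ex\big[e^{iA\hX/\sqrt w}h(\hY+v)\big]=\int g(b)e^{ibv}\chi(A/\sqrt w,b)\,db.
\]
In case $(=)$ the part $|b|\ge1$ contributes $O(e^{-cM}/\beta)=o(M^{-1/2})$, by Lemma \ref{minor}. On the remaining bounded interval the integrand is $O(e^{-cMb^2})$, by Lemma \ref{major}. This gives the upper bound.

Now let $v=o(\sqrt M)$ and substitute $b=(B-rA)/\sqrt{V_2}$. For bounded $B$ we have $g(b)e^{ibv}\to g(0)$. By Lemma \ref{central} and dominated convergence, the integral equals $(2\pi V_2)^{-1/2}\big(2\pi g(0)\varphi_\lambda(A)+o(1)\big)$. This settles case $(=)$. In case $(\le)$, replacing $H$ by $h_-$ causes an error of at most
\[
\Ex(h_+-h_-)(\hY+v)=(2\pi V_2)^{-1/2}\Big(\int(h_+-h_-)+o(1)\Big),
\]
and the conclusion follows. \fin

\begin{proposition}\label{llt}
Assume that $N:=\Ex X$ is an integer. For $k\in\Z$ set
\[
P(k,v):=\Ex[H(\hY+v);X=N-k].
\]
If $k=o(\sqrt w)$ and $v=o(\sqrt M)$, then
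\begin{equation}\label{local}
P(k,v)\sim\frac\Theta{2\pi\sqrt{wV_2}}.
\end{equation}
Moreover, uniformly in $k\ge1$ and $v$,
\begin{equation}\label{upper}
P(k,v)\le Cz^{-(k-1)/2}(wV_2)^{-1/2}.
\end{equation}
\end{proposition}

Proof. Passing to subsequences, we may assume that either $V_0'\ge\delta V_0$ for some $\delta>0$, or $V_0'=o(V_0)$. Steps (I) and (II) treat the first alternative, and step (III) the second.

(I) Let $V_0'\ge\delta V_0$. Since $V_0'=V_0-\sup s_j^2$, Lemma \ref{major} and (\ref{prod}) give
\begin{equation}\label{dom}
|\chi(a,b)|\le\frac{Ce^{-cMb^2}}{1+V_0a^2}\qquad(|a|\le\pi,\ |b|\le K).
\end{equation}
Next, $w-s_0^2\ge w'\ge cV_0'\ge c\delta w$, so $\lambda_0=s_0/\sqrt w$ stays away from $1$. For $j\ge1$, (\ref{shear}) gives $|\lambda_j|\le\lambda_0+O(M^{-1/2})$, while $\lambda_0^2+\lambda_j^2\le1$. Hence Lemma \ref{expo} (i) applies. By Fourier inversion,
\begin{equation}\label{inv}
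\Ex[h(\hY+v);X=N-k]=\frac1{2\pi}\int_\R\int_{-\pi}^\pi g(b)e^{i(ak+bv)}\chi(a,b)\,da\,db.
\end{equation}
In case $(=)$ we leave the part $|b|\ge1$ to step (II). By (\ref{dom}), what remains is $O((wV_2)^{-1/2})$, uniformly in $k$ and $v$.

Substitute $a=A/\sqrt w$ and $b=(B-rA)/\sqrt{V_2}$; the Jacobian is $(wV_2)^{-1/2}$. The new integrand is $O\big(e^{-c(B-rA)^2}/(1+A^2)\big)$ with $r$ bounded. So its integral outside a large square is uniformly small. The same is true of $\varphi_\lambda(A)e^{-B^2/2}$, by Lemma \ref{expo} (i). On the square we use Lemma \ref{central}. For $k=o(\sqrt w)$ and $v=o(\sqrt M)$, the part of (\ref{inv}) under consideration therefore equals
\[
\frac1{2\pi\sqrt{wV_2}}\Big(g(0)\iint\varphi_\lambda(A)e^{-B^2/2}dA\,dB+o(1)\Big)=\frac{2\pi g(0)\,\Theta+o(1)}{2\pi\sqrt{wV_2}}.
\]
In case $(\le)$ both assertions follow, because $h_-\le H\le h_+$ and $\Theta\asymp1$.

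(II) In case $(=)$, let $I$ be the part of (\ref{inv}) with $1\le|b|\le\pi/\beta$.

Suppose first that $M\ge\beta^{-\alpha/4}$. The positive levels contribute $O(V_2/\beta^2)$ to $V_0$. If $\eps_1>0$, then $V_0\le V_0'/\delta=O(M/\beta^2)$, and $I=O(e^{-cM}/\beta)$ by Lemma \ref{minor}. If $\eps_1=0$, then $V_0=O(s_0^2+M/\beta^2)$. In this case the factors $j=0,1$ of $|\chi|$ have product $(1+4s_0^2\sin^2(a/2))^{-1}$, whose integral is $O(1/(1+s_0))$. By (\ref{levy}), the product of the other factors is at most $e^{4-cM}$. In either case $\sqrt{wV_2}\,I=O(Me^{-cM}/\beta^2)=o(1)$, uniformly in $k$ and $v$.

Suppose now that $M<\beta^{-\alpha/4}$. Then $z<\beta^{3\alpha/4}$ and $N\asymp w\asymp V_2\asymp M$. By (\ref{levy}) we may write $Z_j=\sum_nnZ_{j,n}$, with independent Poisson variables $Z_{j,n}$ of means $q_j^n/n$. Put $X_1:=\sum_jZ_{j,1}$ and $X_2:=X-X_1$. Given $X_1$ and the $Z_{j,n}$ with $n\ge2$, the sum $\sum_jt_jZ_{j,1}$ is distributed as a sum of $X_1$ independent copies of $T$. So, for $k\le N/2$,
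\[
\big|\Ex[e^{ib\hY};X=N-k]\big|\le\Ex[\vartheta(b)^{X_1};X=N-k]\le\vartheta(b)^{N/4}+\Pb(X_2\ge N/4).
\]
Take $u:=\beta^{-\alpha/4}$. Since $uz\le\beta^{\alpha/2}$,
\[
\ln\Ex u^{X_2}\le\sum_j\sum_{n\ge2}(uq_j)^n\le C(uz)^2\beta^{-\alpha}\le C,
\]
whence $\Pb(X_2\ge N/4)\le C\beta^{\alpha N/16}$. Integrating in $b$ and using Lemma \ref{minor}, we obtain
\[
I=O\big((1-c)^{N/4-2\ell}+\beta^{\alpha N/16-1}\big)=o(1/N).
\]
This proves (\ref{local}), and (\ref{upper}) for $k\le N/2$. For $k>N/2$ the bound $P(k,v)\le1/\beta$ suffices, because $\sqrt{wV_2}/\beta=O(\beta^{-1-\alpha/4})$, $z<\beta^{3\alpha/4}$ and $N\to\infty$.

(III) Let $V_0'=o(V_0)$. From $s_0^2\le w\le V_0$ we get $m_0\sim s_0\sim\sqrt w\to\infty$. Hence $z\to1$, $z^{m_0}\to1/e$ and $\lambda_0\to1$. In particular $M\sim\beta^{-\alpha}$, and $\Theta\to\sqrt{2\pi}/e$ by Lemma \ref{expo} (iii). Put $U:=\hX'/m_0$. Since $Z_0$ is independent of $(X',Y)$,
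\begin{equation}\label{cond}
P(k,v)=\frac1{1+m_0}\,\Ex\big[z^{m_0(1-U)-k}H(\hY+v);\ m_0(1-U)\ge k\big].
\end{equation}
The power of $z$ is at most $1$ on this event, so Proposition \ref{mixed} gives (\ref{upper}).

For (\ref{local}), apply Proposition \ref{mixed} to the primed system at the point $A\sqrt{w'}/m_0$, which tends to $0$ for fixed $A$. It shows that $\Ex H(\hY+v)\sim(2\pi V_2)^{-1/2}$, and that $U\to0$ in probability under the law weighted by $H(\hY+v)$. Since $k=o(m_0)$, (\ref{cond}) yields $P(k,v)\sim(em_0\sqrt{2\pi V_2})^{-1}$, which is (\ref{local}). \fin

Proof of Theorem \ref{main}. Take $(\gamma,\beta)$ from Proposition \ref{real}, so that $\Ex X=N$, $\Ex Y=E$, $\beta\to0$ and $M\to\infty$. For a finitely supported sequence $(n_j)$ of nonnegative integers,
\begin{equation}\label{prob}
\Pb(Z_j=n_j\ \forall j)=\exp\Big(-S+\gamma\big(N-\sum n_j\big)+\beta\big(E-\sum\eps_jn_j\big)\Big).
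\end{equation}
Hence $\Omega_\le(N,E)=e^SP(0,0)$ in case $(\le)$, and $\Omega(N,E)=\beta e^SP(0,0)$ in case $(=)$. Now use (\ref{local}) and $\sqrt{wV_2}=\beta\sqrt D$. \fin

\section{Applications to occupation numbers}

Let $(n_j)$ be uniformly distributed over the states counted by $\Omega_\le(N,E)$. If (A) holds and $E$ is an integer, one may take the states counted by $\Omega(N,E)$ instead. The results of this section hold for both versions of the microcanonical ensemble. The first one shows that the maximizer of the real problem gives the mean occupation numbers, at all levels which are not too high and which carry a negligible part of $V_0$.

\begin{theorem}\label{mean}
Let $N,E\to\infty$. Let the index $j$, which may vary, satisfy $m_j=o(\sqrt{V_0})$ and $t_j=o(\sqrt M)$. Then $\Ex\,n_j\sim m_j=(e^{\gamma+\beta\eps_j}-1)^{-1}$.
\end{theorem}

Proof. Removing $k$ particles from level $j$ is a bijection from the states with $n_j\ge k$ onto the states with data $(N-k,E-k\eps_j)$. So, by (\ref{prob}),
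\[
\Pb(n_j\ge k)=q_j^k\,P(k,kt_j)/P(0,0).
\]
Fix $K>1$. Since $m_jt_j\le1$, (\ref{local}) shows that the quotient tends to $1$ uniformly for $1\le k\le K(1+m_j)$. By (\ref{upper}) and $q_j\le z$, for all $k\ge1$ we have
\[
\Pb(n_j\ge k)\le Cq_j^{(k+1)/2}\le Cq_j\exp\Big(-\frac{k-1}{2(1+m_j)}\Big).
\]
The same bound holds for $q_j^k$. Since $q_j(1+m_j)=m_j$, the terms with $k>K(1+m_j)$ contribute $O(m_je^{-K/2})$ both to $\Ex\,n_j=\sum_{k\ge1}\Pb(n_j\ge k)$ and to $m_j=\sum_{k\ge1}q_j^k$. It remains to let $K\to\infty$. \fin

\emph{In the rest of the paper we assume that $\eps_1>0$.} Define $\beta_c$ and the critical particle number $N_c$, as functions of $E$, by
\[
E=\sum_{j\ge1}\frac{\eps_j}{e^{\beta_c\eps_j}-1},\qquad N_c:=\sum_{j\ge1}\frac1{e^{\beta_c\eps_j}-1}.
\]
Set
\[
\sigma^2:=\begin{cases}
\beta_c^{-2}\sum_{j\ge1}\eps_j^{-2}&\text{if }\alpha<2,\\[2pt]
2\kappa\beta_c^{-2}\ln(1/\beta_c)&\text{if }\alpha=2,\\[2pt]
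\kappa\Gamma(\alpha+1)\beta_c^{-\alpha}\Big(\zeta(\alpha-1)-\dfrac{\alpha\,\zeta(\alpha)^2}{(\alpha+1)\zeta(\alpha+1)}\Big)&\text{if }\alpha>2.
\end{cases}
\]
Let $W$ be a standard normal variable if $\alpha\ge2$. If $\alpha<2$, let
\[
W:=\Big(\sum_{j\ge1}\eps_j^{-2}\Big)^{-1/2}\sum_{j\ge1}\frac{\xi_j-1}{\eps_j}.
\]

\begin{theorem}\label{fluct}
Let $E\to\infty$ and $(N-N_c)/\sigma\to x\in(-\infty,\infty]$, where $\Pb(W\le x)>0$. Then $(N-N_c-n_0)/\sigma$ converges in law to $W$ conditioned on $W\le x$.
\end{theorem}

Proof. Consider the primed system with $\gamma=0$ and $\beta=\beta_c$, so that $\beta\to0$ and $M=\beta^{-\alpha}$. We claim that $w'\sim\sigma^2$ and $\varphi_{\lambda'}(A)\to\Ex e^{iAW}$. Note that $s_j\le1/t_j$, and $s_j^2=t_j^{-2}+O(1)$ for $t_j\le1$.

If $\alpha<2$, then $(\beta s_j)\to(1/\eps_j)$ in $\ell^2$. So $V_0'\sim\sigma^2$ and $V_0'/M\to\infty$. By Lemma \ref{var}, $w'\sim\sigma^2$ and $\lambda'$ converges in $\ell^2$ to the normalization of $(1/\eps_j)$.

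If $\alpha=2$, then $V_0'=\sum_{0<t_j\le1}t_j^{-2}+O(M)\sim\sigma^2$ by (W). Again $w'\sim V_0'$ by Lemma \ref{var}.

If $\alpha>2$, then $\sum_{0<t_j\le\eta}t_j^{-2}=O(\eta^{\alpha-2}M)$. So (\ref{weyl}) gives, for $k=0,1,2$,
\[
\frac{V_k'}M\to\kappa\alpha\int_0^\infty\frac{t^{k+\alpha-1}e^t}{(e^t-1)^2}dt=\kappa\alpha\,\Gamma(\alpha+k)\zeta(\alpha+k-1),
\]
and $w'\sim\sigma^2$ follows. For $\alpha\ge2$ we also have $\sup|\lambda_j'|\le1/(t_1\sqrt{w'})+o(1)\to0$, and Lemma \ref{expo} (ii) applies. The claim is proved.

Weighted by $H(\hY)$, the law of $(Z_j)_{j\ge1}$ becomes uniform on all sequences $(n_j)_{j\ge1}$ satisfying the energy constraint. Under this law $(X'-N_c)/\sigma$ converges to $W$, by Proposition \ref{mixed}. The microcanonical ensemble is obtained by conditioning on $X'\le N$ and setting $n_0:=N-X'$. Since $W$ has no atoms, the conclusion follows. \fin

For $\alpha>2$, the subtracted term in $\sigma^2$ is the effect of the energy constraint predicted in \cite{Na,HKK}. For integer levels under conditions of Meinardus type, the limit law of the number of excited particles is in \cite{Mu}.

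\begin{remark}
Theorem \ref{main} also gives the individual probabilities $\Pb(n_0=k)$ up to a factor $1+o(1)$, far into both tails. Indeed, the states with $n_0=k$ are the states for the levels $(\eps_{j+1}-\eps_1)_{j\ge0}$ with data $N-k$ and $E-(N-k)\eps_1$. These levels inherit \emph{(W)} and \emph{(A)}, so it is enough that both data tend to infinity.
\end{remark}

\section{The factor $\Theta$ and an application to the cubical box}

For $\alpha<2$ and $\tau>0$, let $\lambda(\tau)$ be the unit vector of $\ell^2$ proportional to $(1/(\tau+\eps_j))_{j\ge0}$. Put
\begin{equation}\label{theta0}
\Theta_0(\tau):=\sqrt{2\pi}\,p_{\lambda(\tau)}(0)=\Big(\frac1{2\pi}\sum_{j\ge0}\frac1{(\tau+\eps_j)^2}\Big)^{1/2}\int_\R\prod_{j\ge0}\frac{e^{-ia/(\tau+\eps_j)}}{1-ia/(\tau+\eps_j)}\,da.
\end{equation}
By Lemma \ref{expo}, $\Theta_0(0+)=\sqrt{2\pi}/e$ and $\Theta_0(\infty)=1$. For $x\in[0,1]$, let $\Theta_1(x)$ be $\sqrt{2\pi}$ times the density at $0$ of $x(\xi_0-1)+\sqrt{1-x^2}\,G$, where $G$ is standard normal and independent of $\xi_0$. The function $\Theta_1$ is continuous, with $\Theta_1(0)=1$ and $\Theta_1(1)=\sqrt{2\pi}/e$.

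\begin{proposition}\label{factor}
Let $N,E\to\infty$.

\emph{(i)} If $\alpha<2$, then $\Theta=\Theta_0(\gamma/\beta)+o(1)$.

\emph{(ii)} If $\alpha\ge2$, then $\Theta=\Theta_1(s_0/\sqrt w)+o(1)$.

\emph{(iii)} Let $\alpha>1$. If $\limsup N/N_c<1$, then $\Theta\to1$. If $\liminf N/N_c>1$, then $\Theta\to\sqrt{2\pi}/e$.
\end{proposition}

Proof. Since $x/(1-e^{-x})$ is increasing,
\begin{equation}\label{ratio}
\frac{s_j}{s_k}\ge e^{-t_j/2}\,\frac{\gamma+t_k}{\gamma+t_j}\qquad(k\le j).
\end{equation}

(i) We may assume that $\gamma/\beta\to\tau\in[0,\infty]$. If $\tau=\infty$, then $s_j/s_0\to1$ for each $j$, by (\ref{ratio}). So $s_0^2=o(V_0)$, $\sup|\lambda_j|\to0$ and $\Theta\to1$. If $\tau=0$, then $V_0'=O(\beta^{-2})=o(s_0^2)$. So $\lambda_0\to1$ and $\Theta\to\sqrt{2\pi}/e$. Otherwise $(\beta s_j)\to(1/(\tau+\eps_j))$ in $\ell^2$, by dominated convergence. Then $\lambda\to\lambda(\tau)$ in $\ell^2$ by Lemma \ref{var}, and we conclude by Lemma \ref{expo} (i) and Fourier inversion.

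(ii) By (\ref{ratio}), $\liminf V_0/s_1^2\ge\sum_{j\ge1}\eps_1^2/\eps_j^2=\infty$. Hence $\sup_{j\ge1}|\lambda_j|\to0$. We may assume that $\lambda_0=s_0/\sqrt w\to x$. Then $\varphi_\lambda(A)\to\exp(\Lambda(xA)-(1-x^2)A^2/2)$. Use Lemma \ref{expo} (i) if $x<1$, and Lemma \ref{expo} (iii) if $x=1$.

(iii) Suppose that $E\to\infty$ and $\gamma\to0$, where $N$ may be real. By (\ref{weyl}) and $m_j\le1/t_j$,
\[
\beta^{\alpha+1}E\to\kappa\alpha\Gamma(\alpha+1)\zeta(\alpha+1),\qquad\beta^\alpha\sum_{j\ge1}m_j\to\kappa\Gamma(\alpha+1)\zeta(\alpha).
\]
The same limits hold for $\gamma=0$ and $\beta=\beta_c$. So $\gamma\to0$ implies $\beta\sim\beta_c$ and $N-m_0\sim N_c$.

If $\limsup N/N_c<1$, it follows that $\gamma$ stays away from $0$. Then $s_0$ is bounded, $\sup|\lambda_j|\to0$ and $\Theta\to1$.

Let $\liminf N/N_c>1+\delta$ with $\delta>0$. For fixed $E$, the multiplier $\gamma$ decreases as the particle number increases, by convexity of $f^*$. By the above, the multiplier $1/(\delta N_c)$ corresponds to a particle number equivalent to $(1+\delta)N_c$. Hence $\gamma\le1/(\delta N_c)$, and so $s_0\ge c\beta^{-\alpha}$. On the other hand, $V_0'\le(1+m_1)\sum_{j\ge1}m_j=O(\beta^{-1-\alpha})=o(s_0^2)$. Thus $\lambda_0\to1$. \fin

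We now return to the example of \cite[Section 4]{VZ}, in which the levels are $k^2+l^2+m^2$ with integers $k,l,m\ge1$. Let $(\eps_j)$ list the numbers $k^2+l^2+m^2-3$, with multiplicity. The next result counts the integer points of the feasible set studied there.

\begin{corollary}\label{box}
Let $N$ and $v$ be integers with $N\to\infty$ and $E:=v-3N\to\infty$. The number of families $(n_{k,l,m})$ of nonnegative integers such that
\[
\sum_{k,l,m\ge1}n_{k,l,m}=N,\qquad\sum_{k,l,m\ge1}(k^2+l^2+m^2)\,n_{k,l,m}=v
\]
is
\[
(1+o(1))\,\Theta_0\Big(\frac\gamma\beta\Big)\frac{e^{-f^*(N,E)}}{2\pi\sqrt{\det\nabla^2f(-\gamma,-\beta)}},
\]
where $\nabla f(-\gamma,-\beta)=(N,E)$ and $\Theta_0$ is given by \emph{(\ref{theta0})}.
\end{corollary}

Proof. Counting lattice points in an octant of a ball gives (W) with $\kappa=\pi/6$ and $\alpha=3/2$. The triples congruent to $(0,0,0)$ and to $(1,0,0)$ modulo $\nu$ give (A1). By Jacobi's formula, an integer $n$ has $O(n^2)$ representations as a sum of six squares, so (A2) holds with $\ell=2$. Apply Theorem \ref{main} (ii) and Proposition \ref{factor} (i). \fin

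\begin{example}
Conditions \emph{(W)} and \emph{(A)} also hold for the isotropic harmonic trap in $\R^d$, where the level $n\ge0$ has multiplicity $\binom{n+d-1}{d-1}$; take $\ell=1$. They hold for $\eps_j=j^k$ with a fixed integer $k\ge1$, too. In that case \emph{(A2)} follows from the asymptotic formula in Waring's problem with $\ell>2^k$ summands \emph{\cite[Ch.\ 2]{Va}}. So Theorem \ref{main} counts the partitions of $E$ into at most $N$ $k$-th powers, uniformly as $N,E\to\infty$. The case $k=1$ is the one treated by Szekeres.
\end{example}

\begin{question}
For the cubical box, in exactly which range of $(N,E)$ does the analogue of Corollary \ref{box} hold for occupation numbers in $\{0,1\}$, with the Fermi--Dirac entropy and with the factor $1$ in place of $\Theta_0$?
\end{question}

\end{document}
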